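\documentclass[11pt,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{stmaryrd,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\ldb}{\llbracket}
\newcommand{\rdb}{\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Heap free thermodynamics in many-body systems of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local interactions with prescribed spectra and independent Haar random eigenbases become heap free as the qudit dimension $N$ grows on a fixed interaction graph. We show that their thermodynamics is heap free uniformly in the graph. Let $J^2$ be the largest sum of squared norms of the interactions meeting at one qudit. For $N$ above an absolute constant, any number $n$ of qudits, and any temperature including zero, the free energy is with high probability within $O(nJN^{-1/24}\log N)$ of its heap free value. When $1+\beta J$ is below a small multiple of $N^{1/24}$, the logarithm of the averaged partition function is heap free up to $O(n(1+\beta J)^{48}/N^2)$, which is optimal in $n$ and $N$. The results cover lattices, expanders and all-to-all models. The proof resums the diagrams of one qudit in an arbitrary environment into \emph{skeletons}, each bounded relative to the partition function. We apply the results to operator norms and to infinite temperature dynamics on lattices.
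\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ qudits with $N$ levels each are coupled by random local interactions. How large must $N$ be before the large-$N$ theory describes them? If $N$ has to grow with $n$, that theory is silent about the thermodynamic limit at every finite $N$. In this paper we show that, for the free energy and ground state energy per qudit, $N$ can be chosen independently of the size and geometry of the system.

We work with the model of Morampudi and Laumann \cite{ML},
\begin{equation}\label{eq:H}
H=B+\sum_{i=1}^M O^i,\qquad O^i=U^i\Lambda^iU^{i\dagger}.
\end{equation}
Interaction $i$ acts on a nonempty set $\partial i$ of qudits, and the $U^i$ are independent Haar unitaries on these sets. In the basic case, $\Lambda^i$ is a deterministic, real, traceless diagonal matrix and $B$ is a constant. It is useful to allow also a spectator $\mathbb C^d$ on which the $U^i$ do not act. Let $\cA_i$ be the algebra of diagonal matrices on $\partial i$ and $\cA_i^\circ$ its traceless part. We call Eq.~\eqref{eq:H} a \emph{random local Hamiltonian} whenever $B\in M_d$ and $\Lambda^i\in M_d\otimes\cA_i^\circ$ are deterministic and Hermitian. Its local energy scales are
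\begin{equation}
J_q(H)=\Big(\sum_{i:\,q\in\partial i}\|\Lambda^i\|^2\Big)^{1/2},\qquad J=\max_qJ_q(H).
\end{equation}
Thus $J=O(1)$ for bounded interactions on a graph of bounded degree, and also for all-to-all pair interactions of norm $n^{-1/2}$. We write $\tr$ for every normalized trace and $\ldb\cdots\rdb=\E\tr(\cdots)$. The letters $C,c$ denote positive absolute constants which may change between occurrences.

The large-$N$ theory lives in the graph product of the $\cA_i$ \cite{CF}. This is a von Neumann algebra with a faithful trace, generated by trace preserving copies of the $\cA_i$ which are \emph{heap free}. That is, $\cA_i$ and $\cA_j$ commute if $\partial i\cap\partial j=\emptyset$, and $\tr(a_1\cdots a_p)=0$ for $a_u\in\cA_{i_u}^\circ$ if any two occurrences of a label are separated by a different label that overlaps it. A hat denotes the replacement of each $U^iaU^{i\dagger}$ by the heap free copy of $a\in\cA_i$. In particular, $\hat H$ is deterministic and depends only on $B$, the local spectra and the dependency graph.

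The main result of Ref.~\cite{ML}, also proved by Charlesworth and Collins \cite[Theorem 4]{CC}, is that averaged traces of fixed words on a fixed graph become heap free. We need it in the following form. Enlarge each qudit to $\mathbb C^N\otimes\mathbb C^L$, replace each $a\in\cA_i$ by $a\otimes1$, and draw the $U^i$ on the enlarged spaces. Then, for every polynomial $P$ in the rotated matrices,
\begin{equation}\label{eq:ML}
\lim_{L\to\infty}\ldb P\rdb=\tr\hat P .
\end{equation}

We remove the restriction to fixed graphs and fixed moments. Let $f_\beta(H)=-\beta^{-1}\log\tr e^{-\beta H}$ be the free energy, so that $f_\infty(H)$ is the ground state energy. Our main result, Theorem~\ref{thm:main}, states for $d=1$ that if $N\ge C$ and $0<\beta\le\infty$, then with high probability
\begin{equation}\label{eq:intro}
\frac1n\big|f_\beta(H)-f_\beta(\hat H)\big|\le C J\,\frac{\log N}{N^{1/24}} .
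\end{equation}
There is no condition on $n$, on the graph, or on the spectra. If $N\ge C(1+\beta J)^{24}$, Theorem~\ref{thm:Z} gives the error $C(1+\beta J)^{48}/N^2$ per qudit for $\log\ldb e^{-\beta H}\rdb$. The order $N^{-2}$ is sharp. We do not claim that the exponents $24$ and $48$ are.

The strategy is to enlarge one qudit at a time, treating the others as an environment. In Sec.~\ref{sec:skeleton} we resum the diagrams of that qudit into skeletons. In Sec.~\ref{sec:relative} we bound each skeleton by a multiple of the partition function, with no dependence on the environment. Sec.~\ref{sec:uniform} contains the two theorems, and Sec.~\ref{sec:app} applies them to norms and dynamics.

Earlier work bears on these results from several sides. Heap freeness coincides with the $\Lambda$- or $\epsilon$-freeness of Refs.~\cite{Mlot,SW}, and the fixed-graph moment theorem has recently been extended to other mixed independences \cite{GJ}. Convergence of norms, called strong convergence, was proved for one qudit in Refs.~\cite{HT,CM} and for special tensor patterns in Refs.~\cite{BeCa,CY}. The closest result to ours is due to Chen, Garza-Vargas and van Handel \cite[Theorem 9.8]{CGV}, who prove strong convergence for GUE interactions on every fixed graph. On a Euclidean lattice, such a theorem gives qualitative control of the energy density by cutting the system into boxes. On an expander or a complete graph, the interactions discarded by such a cut are not negligible. We know of no earlier estimate that is uniform over graphs.

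A second line of work treats one random matrix factor with large operator coefficients \cite{BC,MdlS,Parraud,CGV}. The norm estimates there allow coefficients of dimension up to $e^{o(N)}$, whereas our environment has dimension at least $N^{n-1}$ with $n$ arbitrary. Bordenave and Collins \cite{BC} and Parraud \cite{Parraud} also bound moments for arbitrary tracial coefficients, but by powers of the \emph{operator norm} of the free model. For a partition function this loses an extensive entropy at every qudit. The new ingredient here is an error bound relative to the free \emph{partition function}. We borrow from Refs.~\cite{BC,MdlS} the idea of cutting a long word into few pieces which are contracted in pairs. Collapsing parallel edges is a standard device in the enumeration of maps \cite{CMS}, and our cutting operator is built from Voiculescu's liberation derivation \cite{Voi}.

Finally, the heap free model has been studied in its own right. Norms of heap free semicircular sums are estimated in Refs.~\cite{CoMi,OTY}. Pollock, Kroth, Riddell and Iadecola \cite{PKRI} compute the energy dynamics of chains numerically at $N=\infty$, and Corollary~\ref{cor:dyn} bounds the error of this limit uniformly in the chain length. For recent rigorous results on the related Sachdev--Ye--Kitaev model, which our theorems do not cover, see Refs.~\cite{BKM,He}.

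\section{Skeleton diagrams for a qudit in an environment}
\label{sec:skeleton}

We single out one qudit, of dimension $N$. Everything else is described by a full matrix algebra $\cM$. The interactions touching the qudit are labeled by finitely many \emph{colors} $i$. Color $i$ acts on the qudit and on a unital $*$-subalgebra $\cR_i\cong M_{m_i}$ of $\cM$, with $m_i\ge1$. Different $\cR_i$ may overlap in any way. Let $\cC_i$ be the commutant of $\cR_i$, so that $\cM=\cC_i\otimes\cR_i$. The normalized partial trace onto $\cC_i$ is
\begin{equation}\label{eq:Ei}
E_i(b)=\E\,WbW^\dagger,\qquad W\text{ a Haar unitary in }\cR_i .
\end{equation}
In this section and the next, $\cA_i$ is any unital $*$-algebra of diagonal matrices in $\cR_i\otimes M_N$, with the inherited trace.

\subsection{Reduced words and the free limit}

Let $\cP$ be the universal unital algebra generated by $\cM$ and the $\cA_i$, subject to $[\cA_i,\cC_i]=0$. It has two representations of interest. The random one, $\pi_N:\cP\to\cM\otimes M_N$, sends $a\in\cA_i$ to $U^iaU^{i\dagger}$, with independent Haar unitaries $U^i\in\cR_i\otimes M_N$.

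For the second, form the tracial von Neumann free product $\cR_i*\cA_i$. It contains the full matrix algebra $\cR_i$ unitally, so it factors as $\cR_i\otimes\cB_i$. Let $\cB$ be the free product of the $\cB_i$. The inclusions $\cA_i\subset\cR_i\otimes\cB_i$ define $\pi_\infty:\cP\to\cM\otimes\cB$. This representation is unchanged if $N$ is replaced by $LN$ and $\cA_i$ by $\cA_i\otimes1$.

On $\cM\otimes\cB$ we use the map $E_\cM=\id\otimes\tr$ and the orthogonal projection $\Pi_i$ onto $\cC_i\otimes\cA_i^\circ$. We apply both to elements of $\cP$ through $\pi_\infty$. Trace preserving conditional expectations contract all the norms $\|y\|_p=(\tr|y|^p)^{1/p}$, $1\le p\le\infty$. Since $E_\cM$ is such an expectation and $\Pi_i$ is a difference of two,
\begin{equation}\label{eq:contract}
\|E_\cM y\|_p\le\|y\|_p,\qquad \|\Pi_iy\|_p\le2\|y\|_p .
\end{equation}

A \emph{word} of length $p\ge0$ is a product
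\begin{equation}\label{eq:word}
y=b_0a_1b_1\cdots a_pb_p,\qquad b_u\in\cM,\quad a_u\in\cA_{i_u}^\circ .
\end{equation}
The $a_u$ are its \emph{letters}. The word is \emph{reduced} if $E_{i_u}(b_u)=0$ whenever $i_u=i_{u+1}$. For $a,a'\in\cA_i^\circ$ and $e=E_i(b)$ we have
\begin{equation}\label{eq:reduce}
aba'=a(b-e)a'+e\,\big(aa'-\tr(aa')\big)+e\tr(aa') .
\end{equation}
By induction, a word of length $p$ is a linear combination of reduced words of length at most $p$.

\begin{lemma}\label{lem:ladder}
Let $y$ in Eq.~\eqref{eq:word} be reduced.
\begin{enumerate}
\item[(a)] If $p\ge1$, then $E_\cM(y)=0$.
\item[(b)] Let $y'=b'_{p'}a'_{p'}\cdots b_1'a'_1b'_0$ be reduced and $b\in\cM$. Then $E_\cM(yby')=0$ unless $p=p'$ and $a_u,a_u'$ have the same color for every $u$. In that case, with independent Haar unitaries $W_u\in\cR_{i_u}$,
\begin{equation*}
E_\cM(yby')=\prod_u\tr(a_ua_u')\;\E\big[b_0W_1b_1\cdots W_pb_p\,b\,b_p'W_p^\dagger\cdots b_1'W_1^\dagger b_0'\big].
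\end{equation*}
\item[(c)] $\Pi_i(y)=0$ unless $p=1$ and $i_1=i$. In that case $\Pi_i(y)=E_i(b_0)E_i(b_1)a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $y$ into maximal runs of one color. The coefficients between letters in a run of color $i$ lie in $\cC_i\otimes\cR_i^\circ$, where $\cR_i^\circ$ is the traceless part. Freeness of $\cR_i$ and $\cA_i$ shows that the run is an element of $\cM\otimes\cB_i$ annihilated by $E_\cM$. Freeness of the $\cB_i$ now gives the claim.

(b) The case $p=p'=0$ is trivial. If exactly one length is zero, or if $a_p$ and $a'_{p'}$ differ in color, then $yby'$ is reduced and (a) applies. Otherwise apply Eq.~\eqref{eq:reduce} to $a_p(b_pbb'_{p'})a'_{p'}$. The first two terms give reduced words of positive length, because $E_i(b_{p-1}e)=E_i(b_{p-1})e$. Only the third survives. Use Eq.~\eqref{eq:Ei} and induct.

(c) Compute $\tr(y\,ea')$ for $e\in\cC_i$ and $a'\in\cA_i^\circ$ using (b).
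\end{proof}

\subsection{Diagrams for a reduced word}

A \emph{diagram} on $p\ge1$ letters is a tuple $\Gamma=(\tau;\rho_1,\dots,\rho_k)$ with $k\ge0$. Here $\tau\in S_p$, and the $\rho_l=(u_l\,v_l)$ are transpositions with $u_l<v_l$ and $v_1\le\dots\le v_k$. Writing $\#$ for the number of cycles, set
\begin{equation}
\sigma=\tau\rho_1\cdots\rho_k,\qquad \phi=\sigma^{-1}\circ(1\,2\cdots p),\qquad h(\Gamma)=1+k+p-\#\tau-\#\phi .
\end{equation}
We regard $\phi$ as permuting \emph{gaps}. Gap $u$ lies to the right of letter $u$, and the \emph{root} gap $p$ also lies to the left of letter $1$. The cycles of $\phi$ are the \emph{faces}. A coloring of the letters is \emph{compatible} with $\Gamma$ if $\tau$ and every $\rho_l$ preserve it.

Let $P_\sigma=\sum_\alpha\bigotimes_u|\alpha_{\sigma^{-1}(u)}\rangle\langle\alpha_u|$ be the usual action of permutations on tensor factors. For a compatible coloring, $\sigma$ is a product of $p-\#\tau+k$ color preserving transpositions: $|c|-1$ for each cycle $c$ of $\tau$, followed by the $\rho_l$. On $\cR_i\otimes\cR_i$ we have $m_i^{-1}P_{(12)}=\E\,W\otimes W^\dagger$ with $W$ Haar. We multiply these identities, using an independent $W$ for each transposition. This produces random unitaries $W_u\in\cR_{i_u}$ such that $\E\,W_1\otimes\cdots\otimes W_p$ equals $P_\sigma$ times one factor $m_i^{-1}$ for each transposition of color $i$. Define
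\begin{equation}\label{eq:val}
\val_\Gamma(y)=(-1)^k\prod_{c\in\tau}\tr\Big(\prod_{u\in c}a_u\Big)\;\E\tr(b_0W_1b_1\cdots W_pb_p)
\end{equation}
if the colors of $y$ are compatible with $\Gamma$, and $\val_\Gamma(y)=0$ otherwise.

For diagonal $D\times D$ matrices and $p\le D$, the Weingarten formula \cite{CS} in its Jucys--Murphy form \cite{MN} reads
\begin{equation}
\E\bigotimes_{u=1}^pUa_uU^\dagger=\sum_{\tau\in S_p}D^{\#\tau-p}\prod_{c\in\tau}\tr\Big(\prod_{u\in c}a_u\Big)\,P_\tau\prod_{v=1}^p\Big(1+\frac1D\sum_{u<v}P_{(u\,v)}\Big)^{-1}.
\end{equation}
Apply this to each color, with $D=Nm_i$, and expand the inverses. For $p\le N$ the geometric series converge absolutely, since each inner sum has fewer than $N$ terms. Each permutation operator factors into a qudit part and an environment part. On the qudit, the normalized trace of the product of the $p$ factors of $P_\sigma$ is $N^{\#\phi-1}$. Hence
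\begin{equation}\label{eq:diagrams}
\E\tr\pi_N(y)=\sum_\Gamma N^{-h(\Gamma)}\val_\Gamma(y),\qquad 1\le p\le N.
\end{equation}

Call $\Gamma$ \emph{admissible} if $\tau$ has no fixed point and $\phi$ fixes no gap other than the root. Only admissible diagrams contribute when $y$ is reduced. Indeed, a fixed point of $\tau$ gives a factor $\tr a_u=0$. If $\phi(u)=u<p$, then $\sigma(u)=u+1$, so letters $u$ and $u+1$ share a color $i$. The environment index $\alpha_u$ then occurs only in $\sum_{\alpha_u}\langle\alpha_u|b_u|\alpha_u\rangle=m_iE_i(b_u)=0$.

\subsection{Removing ladders}

A \emph{lens} is a face consisting of two gaps, neither of which is the root. A \emph{rung} is a two-cycle $(u\,u')$ of $\tau$, with $u<u'$, whose letters are moved by no $\rho_l$. It is \emph{removable} if the gaps immediately to the left of $u$ and of $u'$ both lie in lenses. A \emph{skeleton} is an admissible diagram with no removable rung. To insert a \emph{ladder} of length $l\ge0$ in a lens is to place $l$ new letters in each of its two gaps and join them by $l$ nested rungs.

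\begin{lemma}\label{lem:skeleton}
Inserting a ladder in each lens is a bijection from skeletons with a choice of ladder lengths to admissible diagrams. It preserves $h$ and $k$. A skeleton with $r$ letters satisfies
\begin{equation}\label{eq:count}
h\ge\max(2,k),\qquad 2\le r\le12h-8k .
\end{equation}
\end{lemma}

\begin{proof}
For a removable rung, $\phi(u-1)=u'$ and $\phi(u'-1)=u$. Its lenses are therefore $\{u-1,u'\}$ and $\{u,u'-1\}$. Deleting its two letters merges them into the lens $\{u-1,u'-1\}$ and leaves the other faces unchanged. This lowers $p$ by two and each of $\#\tau,\#\phi$ by one. It preserves $h$, $k$, admissibility, and the removability or non-removability of every other rung. Conversely, a rung inserted in a lens splits it into two lenses and is removable. Letter $1$ is never removed. Thus deleting all removable rungs yields a skeleton, and this operation is inverse to the insertion of ladders.

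For the bounds, write $h=k+e_\tau+e_\phi$, where
\begin{equation*}
e_\tau=\sum_{c\in\tau}\Big(\frac{|c|}2-1\Big),\qquad e_\phi=\frac{|\text{root face}|}2+\sum_{\text{other faces }c}\Big(\frac{|c|}2-1\Big).
\end{equation*}
All summands are nonnegative and $e_\phi>0$, so $h>k$. Comparing the signs of the permutations in the definition of $\phi$ shows that $h$ is even. Hence $h\ge2$.

Since $l\le6(l/2-1)$ for $l\ge3$, at most $6e_\tau$ letters lie in cycles of $\tau$ of length at least three. Likewise, at most $6e_\phi$ gaps lie outside lenses. At most $4k$ letters lie in two-cycles that are not rungs. Each rung of a skeleton has a letter whose left gap lies outside the lenses, so rungs account for at most $12e_\phi$ letters. Altogether $r\le6e_\tau+12e_\phi+4k\le12h-8k$. Finally, $r\ge2$ because $\tau$ has no fixed point.
\end{proof}

\subsection{Resummation}

To sum the ladders we must mark the letters of a reduced word that belong to the skeleton. Reducing an exponential term by term would destroy the cancellations we need. We therefore construct a marking operator that also has a simple formula on unreduced products.

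Let $\delta_i:\cP\to\cP\otimes_{\cC_i}\cP$ be the derivation with $\delta_ia=a\otimes1-1\otimes a$ on $\cA_i$ that vanishes on $\cM$ and on the other $\cA_j$. It respects the relation $[\cA_i,\cC_i]=0$ because elements of $\cC_i$ pass through $\otimes_{\cC_i}$. Both $\delta_i$ and $\Pi_i$ are $\cC_i$-bimodule maps, so we may define
\begin{equation}
\nabla_i=-(\id\otimes\Pi_i\otimes\id)(\delta_i\otimes\id)\delta_i:\ \cP\to\cP\otimes_{\cC_i}(\cC_i\otimes\cA_i^\circ)\otimes_{\cC_i}\cP .
\end{equation}
Consider any product $y=b_0x_1b_1\cdots x_pb_p$ with letters $x_u\in\cC_{i_u}\otimes\cA_{i_u}^\circ$. Write $y_{<u}$, $y_{>v}$ and $y_{uv}$ for its parts strictly before $x_u$, strictly after $x_v$, and strictly between them. The Leibniz rule, $\Pi_i1=0$ and $\Pi_ix_v=x_v$ give
\begin{align}\label{eq:nabla}
\nabla_iy={}&\sum_vy_{<v}\otimes x_v\otimes y_{>v}\nonumber\\
&+\sum_{u<v}\ \sum_{\epsilon,\epsilon'\in\{0,1\}}(-1)^{\epsilon+\epsilon'}\,y_{<u}x_u^{\epsilon}\otimes\Pi_i\big(x_u^{1-\epsilon}y_{uv}x_v^{1-\epsilon'}\big)\otimes x_v^{\epsilon'}y_{>v},
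\end{align}
where $u,v$ run over the letters of color $i$.

If $y$ is a reduced word, the second line vanishes. Indeed, the argument of $\Pi_i$ is reduced, so by Lemma~\ref{lem:ladder}(c) it can contribute only if it has exactly one letter, of color $i$. This forces $i_{u+1}=i$, and $b_u$ is one of its two coefficients. But then $E_i(b_u)=0$.

For $\mathbf i=(i_1,\dots,i_r)$, let $\nabla_{\mathbf i}$ be the map that applies $\nabla_{i_r}$, then $\nabla_{i_{r-1}}$ to the leftmost tensor factor, and so on. This is well defined because each $\nabla_i$ is an $\cM$-bimodule map. Prefixes of reduced words are reduced. For reduced $y$ we therefore get
\begin{equation}\label{eq:mark}
\nabla_{\mathbf i}\,y=\sum_{v_1<\dots<v_r}y_0\otimes a_{v_1}\otimes y_1\otimes\cdots\otimes a_{v_r}\otimes y_r ,
\end{equation}
where the marked letters have the colors $\mathbf i$ and $y_0,\dots,y_r$ are the remaining pieces of $y$.

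Now let $S=(\tau;\rho_1,\dots,\rho_k)$ be a skeleton on $r$ letters and $\mathbf i$ a compatible coloring. Form the tensor product of $\cM$, one copy of $\cB$ for each lens, and one copy of $\cA_i$ for each cycle of $\tau$ of color $i$. In this tracial algebra define
\begin{equation}\label{eq:Omega}
\Omega_{S,\mathbf i}(y_0\otimes x_1\otimes\cdots\otimes x_r\otimes y_r)=\E\tr\big(\tilde y_0\,\tilde x_1W_1\,\tilde y_1\cdots\tilde x_rW_r\,\tilde y_r\big)
\end{equation}
by the following rules.
\begin{enumerate}
\item The $W_u$ are the random unitaries attached to $S$ in Eq.~\eqref{eq:val}.
\item $\tilde x_u$ is $x_u\in\cC_{i_u}\otimes\cA_{i_u}$, with $\cA_{i_u}$ placed in the copy belonging to the cycle of $u$.
\item If gap $u$ lies in a lens, $\tilde y_u$ is $\pi_\infty(y_u)$, with $\cB$ placed in the copy belonging to that lens. Otherwise, and in particular for $u=0,r$, we set $\tilde y_u=E_\cM(y_u)$.
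\end{enumerate}
The definition respects the tensor products over $\cC_{i_u}$ because $W_u$ commutes with $\cC_{i_u}$. However the lenses cross one another, Eq.~\eqref{eq:Omega} is the trace of an ordinary operator product, so H\"older's inequality applies to it. Set
\begin{equation}
T_S=(-1)^k\sum_{\mathbf i\text{ compatible}}\Omega_{S,\mathbf i}\circ\nabla_{\mathbf i}.
\end{equation}

\begin{proposition}\label{prop:expansion}
If $y\in\cP$ is a linear combination of words of length at most $p_0\le N$, then
\begin{equation}\label{eq:expansion}
\E\tr\pi_N(y)-\tr\pi_\infty(y)=\sum_{S}N^{-h(S)}\,T_S(y),
\end{equation}
where $S$ runs over skeletons with at most $p_0$ letters.
\end{proposition}

\begin{proof}
By linearity we may take $y$ reduced. Both sides vanish for length zero. For positive length, $\tr\pi_\infty(y)=0$. Insert Eq.~\eqref{eq:mark} in Eq.~\eqref{eq:Omega}. By Lemma~\ref{lem:ladder}(a), a term vanishes unless all pieces outside the lenses have length zero. Next take the trace over each copy of $\cB$ in turn. Exactly two factors involve that copy, and Lemma~\ref{lem:ladder}(b) applies by linearity in the factors between them. It forces the two pieces to form a ladder, and assigns each rung the weight $\tr(aa')$ and an independent pair $W,W^\dagger$. The copies of the $\cA_i$ supply the traces over the cycles of $S$.

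These are exactly the factors in Eq.~\eqref{eq:val}. By Lemma~\ref{lem:skeleton}, $T_S(y)$ is therefore the sum of $\val_\Gamma(y)$ over all admissible $\Gamma$ with skeleton $S$. Now use Eq.~\eqref{eq:diagrams}.
\end{proof}

\section{The relative error of one qudit}
\label{sec:relative}

For $j=0,\dots,\ell$ let $G_j=B_j+\sum_ix_{ij}$, with Hermitian $B_j\in\cM$ and $x_{ij}\in\cC_i\otimes\cA_i^\circ$. Let $F_N$ and $F_\infty$ be the product $e^{G_0}e^{\ii G_1}\cdots e^{\ii G_\ell}$ evaluated in $\pi_N$ and in $\pi_\infty$. Put
\begin{equation}
Z=\tr e^{\pi_\infty(G_0)},\qquad s=\sum_{j=0}^\ell\Big(\sum_i\|x_{ij}\|^2\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:one}
If $N\ge160^{12}(1+s)^{24}$, then
\begin{equation}
\big|\E\tr F_N-\tr F_\infty\big|\le C\,\frac{s^2(1+s)^{46}}{N^2}\,Z .
\end{equation}
\end{proposition}

The constant does not depend on $\cM$, the $m_i$, the number of colors, $\ell$, or the norms of the $B_j$. The proof occupies the rest of this section.

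\subsection{The Dyson series}

Introduce a time $t\in[0,\ell+1)$. Let $(B(t),x_i(t))$ equal $(B_0,x_{i0})$ on $[0,1)$ and $(\ii B_j,\ii x_{ij})$ on $[j,j+1)$ for $j\ge1$. Put $X(t)=\sum_ix_i(t)$ and $w_i=\int\|x_i(t)\|\,dt$. Minkowski's inequality gives $\sum_iw_i^2\le s^2$.

For $z\in\mathbb C$, let $Y_z(t,t')\in\cM\otimes\cB$ be the ordered exponential of $\pi_\infty(B+zX)$ over $[t,t']$, with earlier times on the left. Note that $Y_0(t,t')\in\cM$. The Dyson terms
\begin{equation}\label{eq:dyson}
\Phi_p=\int_{t_1<\dots<t_p}Y_0(0,t_1)X(t_1)Y_0(t_1,t_2)\cdots X(t_p)Y_0(t_p,\ell+1)
\end{equation}
belong to the finite dimensional span of the words of length $p$ in $\cP$. They satisfy $F_N=\sum_p\pi_N(\Phi_p)$ and $F_\infty=\sum_p\pi_\infty(\Phi_p)$.

We need two standard facts about $\pi_\infty$. First, $Z_0:=\tr e^{B_0}\le Z$. This holds because $z\mapsto\tr e^{B_0+zX(0)}$ is convex on the real line and has zero derivative at $0$. Second,
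\begin{equation}\label{eq:freesum}
\|\pi_\infty(X(t))\|\le2\Big(\sum_i\|x_i(t)\|^2\Big)^{1/2}.
\end{equation}
To see this, let $Q_i$ project $L^2(\cB)$ onto the span of the alternating centered products that begin in $\cB_i$. The $Q_i$ are mutually orthogonal and $(1-Q_i)x_i(1-Q_i)=0$. Hence $X=\sum_iQ_ix_i+\sum_i(1-Q_i)x_iQ_i$, and each sum has norm at most $(\sum_i\|x_i\|^2)^{1/2}$.

Let $\theta$ be the length of $[t,t']\cap[0,1]$. The operator $Y_1(t,t')$ is $e^{\theta\pi_\infty(G_0)}$ times a unitary, and $Y_0(t,t')$ is $e^{\theta B_0}$ times a unitary. Applying H\"older's inequality to the Dyson series of $Y_z$ as well, we obtain
\begin{equation}\label{eq:prop}
\|Y_1(t,t')\|_{1/\theta}=Z^\theta,\qquad \|Y_z(t,t')\|_{1/\theta}\le Z_0^\theta\exp\Big(|z|\int_t^{t'}\|\pi_\infty(X)\|\Big).
\end{equation}

High orders are small in both representations. Expand each $X$ in Eq.~\eqref{eq:dyson} in colors. A term in which some color occurs exactly once has zero averaged trace, by independence for $\pi_N$ and by freeness for $\pi_\infty$. The set of remaining colorings is invariant under permutations of the positions, so their time ordered integrals add up to $1/p!$ times the unordered ones. H\"older's inequality and $e^x-x\le e^{x^2}$ give
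\begin{equation}\label{eq:tail}
\sum_{p\ge1}2^p\,|\E\tr\pi(\Phi_p)|\le Z_0\Big[\prod_i(e^{2w_i}-2w_i)-1\Big]\le4s^2e^{4s^2}Z,\qquad\pi=\pi_N,\pi_\infty .
\end{equation}

\subsection{Bounding a skeleton}

For $\tau\in S_r$ without fixed points, define
\begin{equation}
A(\tau)=\sum_{\mathbf i}\int_{t_1<\dots<t_r}\prod_{j=1}^r\|x_{i_j}(t_j)\|,
\end{equation}
where $\mathbf i$ runs over colorings constant on the cycles of $\tau$. After summation over all such $\tau$, the integrand is symmetric in the times. Therefore
\begin{equation}\label{eq:A}
\sum_\tau A(\tau)=\frac1{r!}\sum_\tau\prod_{c\in\tau}\sum_iw_i^{|c|}\le s^r .
\end{equation}
For a skeleton $S=(\tau;\rho_1,\dots,\rho_k)$ on $r$ letters, let $g_S(z)=\sum_pz^pT_S(\Phi_p)$. We claim that $g_S$ is entire and that
\begin{equation}\label{eq:gS}
|g_S(z)|\le\big(80(1+s)\big)^rA(\tau)\,Z\times\begin{cases}1,&z=1,\\ e^{4s},&|z|=2.\end{cases}
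\end{equation}

Apply $\nabla_{\mathbf i}$ to the products in Eq.~\eqref{eq:dyson}, this time using the full formula \eqref{eq:nabla}. It has five kinds of terms. The step $\nabla_{i_j}$ selects a letter $v_j$ of color $i_j$, which we call its \emph{anchor}. In four of the five kinds it also selects a \emph{companion} $u_j<v_j$ of the same color. The left factor passed to the next step ends before $v_j$, and contains no letter after $u_j$ if there is a companion. Thus $v_1<\dots<v_r$, and the only possible coincidences among selected letters are $u_j=v_{j-1}$. A \emph{pattern} records, for each $j$, the kind of term and whether this coincidence occurs. There are at most $10^r$ patterns, and each fixes the order of the selected letters.

Fix a pattern, the coloring $\mathbf i$, and the times of the selected letters. The other letters are unconstrained in number and color. Summing and integrating over those between consecutive selected times $t<t'$ gives $Y_z(t,t')$, and likewise on the two end intervals. These sums converge absolutely in norm for every $z$, so $g_S$ is entire. Every propagator $Y_z$ and every selected letter $zx_i(t)$ now appears exactly once among the arguments of $\Omega_{S,\mathbf i}$, possibly inside one of at most $r$ projections $\Pi_i$.

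Give each propagator the H\"older exponent $1/\theta$ of its interval, and each selected letter and each $W_u$ the exponent $\infty$. The $\theta$ add up to one. By Eqs.~\eqref{eq:contract} and \eqref{eq:Omega}, the modulus of the integrand is at most
\begin{equation*}
2^r\prod_{\text{selected}}\|zx_i(t)\|\prod_{\text{intervals}}\|Y_z(t,t')\|_{1/\theta}.
\end{equation*}
By Eqs.~\eqref{eq:freesum} and \eqref{eq:prop}, the last product equals $Z$ for $z=1$ and is at most $e^{4s}Z$ for $|z|=2$. Integrating the time of a companion that is not an anchor costs at most $2s\le2(1+s)$. Integrating the anchors and summing over $\mathbf i$ costs at most $2^rA(\tau)$. Multiplying by $10^r$ proves Eq.~\eqref{eq:gS}.

\subsection{Summing over skeletons}

Let $\kappa=160(1+s)^2$, $N_0=\kappa^{12}\le N$ and $p_0=\lfloor N^{1/4}\rfloor$. Since $p_0\ge\kappa^3-1$, we have $2^{p_0/2}\ge e^{4s+4s^2}$. Also $2^{-p_0/2}\le CN^{-2}$. By Eq.~\eqref{eq:tail}, the orders $p>p_0$ contribute at most $Cs^2N^{-2}Z$ to $\E\tr F_N-\tr F_\infty$.

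We apply Proposition~\ref{prop:expansion} to $y=\sum_{p\le p_0}\Phi_p$. Cauchy's estimate on $|z|=2$ bounds the Taylor coefficients of $g_S$ beyond order $p_0$. Together with Eq.~\eqref{eq:gS} at $z=1$, it gives
\begin{equation}\label{eq:TS}
|T_S(y)|\le(1+2^{-p_0}e^{4s})\big(80(1+s)\big)^rA(\tau)Z\le2\big(80(1+s)\big)^rA(\tau)Z .
\end{equation}
Write $N^{-h}=(N_0/N)^hN_0^{-h}$. By Eq.~\eqref{eq:count}, $N_0^{-h}\le\kappa^{-r}N_0^{-2k/3}$. Moreover $h\ge2$ always, and $h\ge2+k/2$ when $k\ge4$. Hence
\begin{equation}\label{eq:weights}
N^{-h}\le\Big(\frac{N_0}N\Big)^2\kappa^{-r}\times\begin{cases}1,&k\le3,\\ N^{-k/2},&k\ge4.\end{cases}
\end{equation}
There are at most $(r^2/2)^k$ sequences of $k$ transpositions, and $4\le r^2\le\sqrt N$. The last factor in Eq.~\eqref{eq:weights}, summed over all sequences, is therefore at most $r^6$. Eqs.~\eqref{eq:A} and \eqref{eq:TS} now give
\begin{equation}
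\sum_SN^{-h(S)}|T_S(y)|\le2Z\Big(\frac{N_0}N\Big)^2\sum_{r\ge2}r^6\Big(\frac s{2(1+s)}\Big)^r\le C\,\frac{s^2(1+s)^{46}}{N^2}\,Z .
\end{equation}
This completes the proof of Proposition~\ref{prop:one}.\qed

\section{Uniform heap freeness}
\label{sec:uniform}

\subsection{Partition functions and correlators}

We return to $n$ qudits on an arbitrary interaction graph.

\begin{theorem}\label{thm:Z}
There are absolute constants $C_0,C$ with the following property. Let $H,K_1,\dots,K_\ell$ be random local Hamiltonians built from the same unitaries $U^i$, and let $\beta\ge0$. Set $V=e^{\ii K_1}\cdots e^{\ii K_\ell}$ and
\begin{equation*}
s_q=\beta J_q(H)+\sum_{j=1}^\ell J_q(K_j),\qquad \varepsilon=\frac C{N^2}\sum_{q=1}^ns_q^2(1+s_q)^{46}.
\end{equation*}
If $N\ge C_0(1+s_q)^{24}$ for every $q$, then
\begin{equation}\label{eq:thmZ}
\left|\log\frac{\ldb e^{-\beta H}\rdb}{\tr e^{-\beta\hat H}}\right|\le\varepsilon,\qquad
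\left|\frac{\ldb e^{-\beta H}V\rdb}{\ldb e^{-\beta H}\rdb}-\frac{\tr(e^{-\beta\hat H}\hat V)}{\tr e^{-\beta\hat H}}\right|\le\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Fix $L$, and enlarge the qudits from dimension $N$ to $LN$ one at a time, as described above Eq.~\eqref{eq:ML}. Consider the step that enlarges $q$. Condition on the unitaries that do not touch $q$; they have the same law before and after the step. Let $\cM$ be the algebra of the spectator and the other qudits, at their current dimensions, and let $\cR_i$ be the algebra of $\partial i\setminus\{q\}$. Take $G_0=-\beta H$ and $G_j=K_j$, absorbing the interactions that do not touch $q$ into the $B_j$. Proposition~\ref{prop:one} applies with $s=s_q$ both before and after the step, and $\pi_\infty$ is the same in the two cases. It also applies with $V$ omitted.

Let $Z_*$ and $Q_*$ be the averages of $Z$ and $\tr F_\infty$ over the conditioned unitaries. Since $V$ is unitary, $|Q_*|\le Z_*$. Both before and after the step,
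\begin{equation*}
\big|\ldb e^{-\beta H}\rdb-Z_*\big|\le\varepsilon_qZ_*,\qquad\big|\ldb e^{-\beta H}V\rdb-Q_*\big|\le\varepsilon_qZ_*,
\end{equation*}
where $\varepsilon_q=Cs_q^2(1+s_q)^{46}/N^2$. We have $\varepsilon_q\le1/2$ if $C_0$ is large. So $\log\ldb e^{-\beta H}\rdb$ is within $2\varepsilon_q$ of $\log Z_*$, and the normalized correlator is within $4\varepsilon_q$ of $Q_*/Z_*$. The step changes each quantity by at most $8\varepsilon_q$.

Sum over $q$ and let $L\to\infty$. The graph is fixed in this limit and the norms of the Hamiltonians are bounded independently of $L$. Hence Eq.~\eqref{eq:ML} applies term by term to the exponential series.
\end{proof}

The order $n/N^2$ in the first bound cannot be improved. Let $N$ be even, and let each qudit carry two one-body interactions $O,O'$ with eigenvalues $\pm1$ in equal numbers. On one qudit, the first three moments of $O+O'$ equal their free values, while $\ldb OO'OO'\rdb=-1/(N^2-1)$. Proposition~\ref{prop:one} shows that the difference of the partition functions is $O(N^{-2})$ on the complex disc $|\beta|\le1$. By Cauchy's estimate it equals $-\beta^4/[12(N^2-1)]+O(\beta^5/N^2)$ near $\beta=0$. The qudits are independent, so for small fixed $\beta>0$ and large $N$ the logarithms differ by at least $c\beta^4n/N^2$.

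\subsection{All temperatures}

Theorem~\ref{thm:Z} reaches $\beta J\sim N^{1/24}$. At that temperature the finite system is already close to its ground state energy, since its entropy is at most $\log(dN^n)$. The heap free system is infinite dimensional and has no such a priori bound. We obtain one by comparing it with finite systems of all larger dimensions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $H$ be any random local Hamiltonian on $n$ qudits of dimension $N\ge C$, and let $0<\beta\le\infty$. With probability at least $1-2\exp(-nN^{11/12})$,
\begin{equation}\label{eq:main}
\big|f_\beta(H)-f_\beta(\hat H)\big|\le CJ\,\frac{n\log N+\log d}{N^{1/24}} .
\end{equation}
The same bound holds for $|\E f_\beta(H)-f_\beta(\hat H)|$.
\end{theorem}

\begin{proof}
Assume $J>0$. We use concentration on the unitary group \cite{MM}: if a real function $g$ on $U(D)$ is $a$-Lipschitz in the Hilbert--Schmidt norm, then $\E e^{t(g-\E g)}\le e^{Ct^2a^2/D}$ for all real $t$. The free energy is $1$-Lipschitz in the operator norm of $H$, and hence $2\|\Lambda^i\|$-Lipschitz in $U^i$. Integrating out the unitaries one at a time, and using $\sum_i\|\Lambda^i\|^2\le nJ^2$, we find
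\begin{equation}\label{eq:conc}
\E\,e^{t(f_\beta(H)-\E f_\beta(H))}\le\exp\big(Ct^2nJ^2/N\big).
\end{equation}
By Markov's inequality, $|f_\beta(H)-\E f_\beta(H)|\le CnJN^{-1/24}$ with the stated probability. It remains to treat the mean.

Let $\beta_N=cN^{1/24}/J$. Choose $c$ small enough that Theorem~\ref{thm:Z}, with $\ell=0$, applies for $\beta\le\beta_N$ and $N\ge C$. By Jensen's inequality and Eq.~\eqref{eq:conc} at $t=-\beta$, the annealed free energy $-\beta^{-1}\log\ldb e^{-\beta H}\rdb$ is within $C\beta nJ^2/N$ of $\E f_\beta(H)$. For $\beta\le\beta_N$ it follows that
\begin{equation}\label{eq:warm}
\big|\E f_\beta(H)-f_\beta(\hat H)\big|\le CnJ\Big[\frac{\beta J(1+\beta J)^{46}}{N^2}+\frac{\beta J}N\Big]\le CnJN^{-1/24}.
\end{equation}

Because the traces are normalized, both free energies are nonincreasing in $\beta$. For the finite system,
\begin{equation}\label{eq:entropy}
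0\le f_\beta(H)-f_\infty(H)\le\beta^{-1}\log(dN^n).
\end{equation}
Now enlarge all qudits to dimension $N_j=2^jN$. This changes neither $J$ nor the spectral distribution of $\hat H$. Write $\beta_j=\beta_{N_j}$. For $j\ge1$, apply Eq.~\eqref{eq:warm} to the enlarged system at both $\beta_{j-1}$ and $\beta_j$, and then use Eq.~\eqref{eq:entropy}. This gives
\begin{equation*}
0\le f_{\beta_{j-1}}(\hat H)-f_{\beta_j}(\hat H)\le CJN_j^{-1/24}\log(dN_j^n).
\end{equation*}
The trace is faithful, so $f_{\beta_j}(\hat H)$ tends to the bottom of the spectrum, $f_\infty(\hat H)$. Summing over $j$,
\begin{equation}\label{eq:cold}
0\le f_{\beta_N}(\hat H)-f_\infty(\hat H)\le CJN^{-1/24}\log(dN^n).
\end{equation}
By Eqs.~\eqref{eq:entropy} and \eqref{eq:cold}, each free energy varies by at most $CJN^{-1/24}\log(dN^n)$ over $\beta_N\le\beta\le\infty$. Together with Eq.~\eqref{eq:warm}, this proves the theorem.
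\end{proof}

Consider a sequence of systems with $n\to\infty$, fixed $N\ge C$, $d=1$ and $J\le1$. The failure probabilities are summable in $n$. Almost surely, every limit point of $[f_\beta(H)-f_\beta(\hat H)]/n$ therefore has modulus at most $CN^{-1/24}\log N$. In this sense the thermodynamic limit may be taken before the large-$N$ limit.

\section{Norms and dynamics at large $N$}
\label{sec:app}

In the statements of this section, $d=1$, $B=0$ and $\|\Lambda^i\|\le1$. We first check that on regular graphs the error in Theorem~\ref{thm:main} is small compared with the energy itself, whatever the degree.

\begin{corollary}\label{cor:regular}
Suppose each interaction acts on $k$ qudits, each qudit belongs to exactly $\Delta\ge1$ interactions, and $\tr(\Lambda^i)^2\ge\eta^2$ with $\eta>0$. Let $n\ge2k^2$ and $N\ge C$. With probability at least $1-4\exp(-nN^{11/12})$,
\begin{equation}
\left|\frac{\|H\|}{\|\hat H\|}-1\right|\le\frac{Ck^{3/2}}\eta\,\frac{\log N}{N^{1/24}} .
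\end{equation}
\end{corollary}

\begin{proof}
We have $J\le\sqrt\Delta$. By Theorem~\ref{thm:main} for $\pm H$, it suffices to show that $\|\hat H\|\ge c\eta n\sqrt\Delta\,k^{-3/2}$. There are $M=n\Delta/k$ interactions, and each overlaps at most $k\Delta$ of them, itself included. For $p=\lfloor n/(2k^2)\rfloor$, there are thus at least $(M/2)^p/p!$ sets $I$ of $p$ pairwise disjoint interactions. Put $\hat O^I=\prod_{i\in I}\hat O^i$.

A product in which some $\hat O^i$ occurs exactly once has zero trace, by Eq.~\eqref{eq:ML} and $\E O^i=0$. Hence the $\hat O^I$ are orthogonal, and $\tr(\hat O^I\hat H^p)=p!\,\|\hat O^I\|_2^2$ with $\|\hat O^I\|_2\ge\eta^p$. Bessel's inequality gives $\|\hat H\|^{2p}\ge p!\,(\eta^2M/2)^p$. Finally use $p!\ge(p/e)^p$ and $p\ge n/(4k^2)$.
\end{proof}

This includes the all-to-all model, where $k=2$ and $\Delta=n-1$.

On a fixed graph, the spectator lets us pass from Hamiltonians to all polynomials. The result is a counterpart of \cite[Theorem 9.8]{CGV} for prescribed spectra. These may have gaps and outliers, and need not converge.

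\begin{corollary}\label{cor:strong}
Fix the graph, and choose for each $N$ any spectra with $\|\Lambda^i\|\le1$. Let the $\hat O^i$ be heap free with these same $N$-dependent spectra. Almost surely, for every noncommutative polynomial $P$ with matrix coefficients,
\begin{equation}
\|P(O^1,\dots,O^M)\|-\|P(\hat O^1,\dots,\hat O^M)\|\longrightarrow0\qquad(N\to\infty).
\end{equation}
\end{corollary}

\begin{proof}
Let $Q=b_0\otimes1+\sum_ib_i\otimes e^{\ii O^i}$, with fixed square matrices $b_i$. The block matrix with off-diagonal entries $Q,Q^\dagger$ is a random local Hamiltonian with a spectator. It has bounded $J$ and ground state energy $-\|Q\|$. Theorem~\ref{thm:main} and the Borel--Cantelli lemma give $\|Q\|-\|\hat Q\|\to0$ almost surely. By density this holds for all coefficients of all sizes simultaneously.

Fix such an outcome and a free ultrafilter on the values of $N$. In the two $C^*$-ultraproducts, $e^{\ii O^i}\mapsto e^{\ii\hat O^i}$ defines a unital complete isometry between the spans of these unitaries and $1$. Pisier's linearization theorem \cite{Pisier} states that a unital complete contraction on such a span, sending the given unitaries to unitaries, extends to a $*$-homomorphism of the $C^*$-algebra they generate. Applied in both directions, it gives an isomorphism. Since $\|\Lambda^i\|\le1<\pi$, the isomorphism sends $O^i$ to $\hat O^i$. The two norms of $P$ thus have the same limit along every free ultrafilter.
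\end{proof}

The correlator bound in Theorem~\ref{thm:Z} grows with the number of qudits involved. On a lattice at infinite temperature, the light cone removes this dependence. Write $O^i(t)=e^{\ii tH}O^ie^{-\ii tH}$.

\begin{corollary}\label{cor:dyn}
Let the qudits form a finite subset of $\mathbb Z^\nu$, with $N\ge2$. Suppose each $\partial i$ has diameter at most $R_0$ and each qudit belongs to at most $\Delta$ interactions. For $|t_1|,\dots,|t_\ell|\le T$,
\begin{equation}
\Big|\ldb O^{i_1}(t_1)\cdots O^{i_\ell}(t_\ell)\rdb-\tr\big(\hat O^{i_1}(t_1)\cdots\hat O^{i_\ell}(t_\ell)\big)\Big|\le C'\,\frac{(1+T)^{48}(T+\log N)^\nu}{N^2},
\end{equation}
where $C'$ depends only on $\nu,R_0,\Delta$ and $\ell$.
\end{corollary}

\begin{proof}
By the Lieb--Robinson bound \cite{LR,NSY}, evolving $O^i$ with only the interactions within distance $R$ of $\partial i$ changes $O^i(t)$ by at most $C'e^{v|t|-R}$ in norm. The constants depend only on $\nu,R_0,\Delta$. For $R$ a suitable multiple of $T+\log N$, this truncation changes the correlator by at most $C'N^{-2}$. The same bound holds after enlarging the qudits, so by Eq.~\eqref{eq:ML} it holds for the heap free correlator.

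Write $O^i=(e^{\ii K}+e^{-\ii K})/2$ with $K=\arccos O^i$. The truncated product becomes an average of $2^\ell$ unitaries of the form $V$ in Theorem~\ref{thm:Z}, with $\beta=0$. For each of them, $s_q\le C'(1+T)$ on at most $C'R^\nu$ qudits, and $s_q=0$ elsewhere. If the condition on $N$ in that theorem holds, the claim follows. If it fails, the claimed bound exceeds the trivial bound $2$ once $C'$ is large.
\end{proof}

Thus infinite temperature energy correlators, including out-of-time-order ones, are asymptotically heap free up to times $N^a$ for every $a<2/(48+\nu)$, uniformly in the size of the lattice.

\section{Discussion and open questions}

We have shown that, for independently Haar rotated interactions, heap freeness determines the free energy per qudit at every temperature up to $O(JN^{-1/24}\log N)$, on every interaction graph. The argument rests on two facts. A diagram of order $N^{-h}$ consists of ladders and at most $12h$ further letters. Once the ladders are summed, what remains is the trace of a product of full propagators, and H\"older's inequality reassembles these into the partition function.

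Several questions remain.
\begin{enumerate}
\item What is the true rate in Theorem~\ref{thm:main}? Our exponent $1/24$ comes from twelve letters per power of $1/N$ and two time integrals per letter. Much better rates are known for Gaussian matrices on a single qudit \cite{CGV}.
\item Can $nJ$ be replaced by $\sum_qJ_q$ in Theorem~\ref{thm:main}? This would matter for very inhomogeneous graphs.
\item At which nonzero values of $\beta$ are local correlators heap free uniformly in $n$? The bound of Theorem~\ref{thm:Z} is informative for a homogeneous system only when $n\ll N^2$.
\item Do the same estimates hold for orthogonal and symplectic rotations, where ladders can twist?
\item Can the heap free ground state energy density be computed for the chain or the complete graph? We have not computed it, nor proved that it has a thermodynamic limit on general graph sequences.
\end{enumerate}

\end{document}
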